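\documentclass[11pt,a4paper]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\G}{{\mathcal G}}
\newcommand{\J}{{\mathcal J}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\ones}{\mathrm{ones}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\pR}{\mathsf{R}}
\newcommand{\pW}{\mathsf{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Exponential Dynamics and Hard Equilibria in\\ Interval Scheduling Games with One Job per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider interval scheduling games in which each player places one job in $[0,T)$ and a machine covers a maximum-weight set of disjoint jobs. Ravindran Vijayalakshmi, Schr\"oder and Tamir proved that best-response dynamics converge in these games, that a Nash equilibrium can be found in polynomial time, and that the price of anarchy is at most $3$ when weights equal lengths. We determine how far these results can be improved.

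We construct games with $n$ jobs, together with an initial profile, from which every run of best-response dynamics takes $2^{\Omega(n)}$ steps. Predicting the outcome of the dynamics is PSPACE-complete. If jobs have release times and due dates, then finding any equilibrium is PLS-complete. These three lower bounds hold even when weights equal lengths. Without release times and due dates, we show that the best equilibrium nevertheless has a fully polynomial-time approximation scheme, and that the price of anarchy for weights equal to lengths is exactly $5/2$.
\vspace{0.2cm}

{\bf keywords:} Interval scheduling, Best-response dynamics, PLS-completeness, Price of anarchy.
\end{abstract}

\section{Introduction}

A base station that points its beam in one direction at a time has to choose among conflicting requests. Users who know how it chooses will time their requests accordingly. Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite{RST} model this situation by an \emph{interval scheduling game}. The players place their jobs on a time axis, and a machine serves the most valuable compatible set.

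When a player owns several jobs, the game may have no pure equilibrium. When every player owns one job, the picture in~\cite{RST} is much better. An equilibrium exists, it can be computed efficiently, and selfish moves always lead to one. The number of moves is left open there, and one might expect it to be small. Each player has only two possible utilities, a job that is served has no reason to move, and if weights equal lengths then the whole game is specified by an instance of Subset Sum.

We show that this expectation is wrong. A rejected job stays where it was placed, and the machine may return to it later. Rejected jobs therefore act as a memory. With suitable lengths, this memory can hold an arbitrary acyclic network, in which the machine finds shortest paths while the players open and close vertices. Such a network can carry out a computation.

We consider three problems. The first is how long the players need to reach an equilibrium, and whether the outcome can be predicted. The second is which equilibria a central algorithm can find. The third is how inefficient an equilibrium can be when weights equal lengths.

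\section{Model}

We use the model of~\cite{RST} with one job per color, so we identify players with jobs. A game in $\G_{single}$ consists of a horizon $[0,T)$ and jobs $\J=\{1,\ldots,n\}$. Job $j$ has a length $0<p_j\le T$ and a weight $w_j>0$. For a set $A$ of jobs, $p(A)$ and $w(A)$ denote its total length and weight. The game belongs to $\G_{prop}$ if $w_j=p_j$ for all $j$. In computational statements, all input numbers are integers written in binary.

A \emph{profile} $\sigma$ assigns to each job $j$ an interval $[s_j,s_j+p_j)\subseteq[0,T)$, where $s_j$ is real. A \emph{packing} of $\sigma$ is a set of jobs whose intervals are pairwise disjoint. The machine \emph{covers} a packing of maximum weight, and this weight is denoted by $\val(\sigma)$. The utility of job $j$ is $w_j$ if it is covered and $0$ otherwise. Thus a deviation of $j$ is \emph{beneficial} exactly if $j$ is uncovered before it and covered after it, and every beneficial deviation is a best response. A profile with no beneficial deviation is a \emph{Nash equilibrium} (NE). A \emph{run} of best-response dynamics (BRD) is a maximal sequence of beneficial deviations.

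As in~\cite{RST}, ties are broken lexicographically. Of two packings of equal weight, the machine prefers the one containing the least index in their symmetric difference. For integer weights this amounts to maximizing the weights
\[
\hat w_j=2^nw_j+2^{n-j},
\]
under which distinct sets have distinct weights. Every beneficial deviation leads to a covered set that the machine strictly prefers, so a run has fewer than $2^n$ steps~\cite[Proposition~5.2]{RST}. Our lower bounds and our bound on the price of anarchy hold for every tie-breaking rule.

The social optimum is $\OPT=\max_\sigma\val(\sigma)=\max\{w(S): p(S)\le T\}$. The \emph{price of anarchy} (PoA) of a class is the supremum of $\OPT/\val(\sigma)$ over its games and their equilibria $\sigma$. Release times and due dates appear only in Section~\ref{sec:pls}.

\begin{example}\label{ex:poa}
Let $T=5$ and $0<\epsilon<1/2$, and let weights equal lengths. Two long jobs of length $1+3\epsilon$ occupy $[1-2\epsilon,2+\epsilon)$ and $[3-\epsilon,4+2\epsilon)$. Five unit jobs all occupy $[2,3)$, where they overlap both long jobs. The machine covers the long jobs. A unit job that moves still overlaps a long job, so a packing containing it has at most one more job and weighs at most $2+3\epsilon$. The profile is therefore an NE of value $2+6\epsilon$, whereas $\OPT=5$.
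\end{example}

\subsection{Our Results}

Our main result, Theorem~\ref{thm:exp}, gives games in $\G_{single}\cap\G_{prop}$ with an initial profile from which \emph{every} run of BRD has $2^{\Omega(n)}$ steps. No rule for selecting the players or their best responses helps, and the bound is optimal up to the constant in the exponent. The initial profile already has value at least $(1-n^{-3})\OPT$. Theorem~\ref{thm:pspace} shows, for the same class, that it is PSPACE-complete to decide whether BRD can end with a given job covered.

It is asked in~\cite{RST} whether an approximate knapsack solution can be made stable while keeping its quality. Theorem~\ref{thm:exp} shows that BRD from a nearly optimal profile need not do this in polynomial time. Theorem~\ref{thm:nash} shows that a central algorithm can, with no loss of weight. This gives a fully polynomial-time approximation scheme for the best NE, whose exact computation is NP-hard by~\cite[Theorems~4.3 and~5.1]{RST}.

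The results of~\cite{RST} place the PoA of $\G_{single}\cap\G_{prop}$ between $2$ and $3$, and the tightness of the upper bound is posed there as an open problem. Theorem~\ref{thm:poa} shows that the value is $5/2$.

Finally, Theorem~\ref{thm:pls} shows that with release times and due dates, finding an NE is PLS-complete, even with one job per player and weights equal to lengths. So the polynomial-time algorithm of~\cite[Theorem~5.3]{RST} has no extension to this setting unless every problem in PLS can be solved in polynomial time.

\subsection{Related Literature}

The closest work is~\cite{RST}. Its hardness results for best responses and for equilibrium existence use players with many jobs. We know of no earlier superpolynomial lower bound for the dynamics with one job per player.

The class PLS is due to Johnson, Papadimitriou and Yannakakis~\cite{JPY}. The usual way to prove that all improving sequences are long, and that their outcome is PSPACE-hard to find, is a tight PLS-reduction~\cite{SY}. See~\cite{FPT} for congestion games. Such a reduction is not to be expected for $\G_{single}$, where some equilibrium is easy to find. Slow local search on otherwise tractable problems is known for valued constraints. Some ascents are exponentially long on paths~\cite{KCJ}, and all ascents can be exponentially long at pathwidth three~\cite{KV}. In scheduling, the $3$-swap neighborhood for makespan admits exponentially long improving sequences~\cite{RSV}. Our setting differs from these in that a job may move anywhere, and the machine reoptimizes globally after every move.

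We use several known ideas. The connection between fixed intervals and network optimization is classical~\cite{AS}, as are Sidon sets~\cite{ET41}. Wrochna~\cite{Wro} encodes space-bounded computations by paths in a layered graph to prove hardness of reconfiguration. We additionally need every step to make the path cheaper. Time stamps modulo a constant are a standard device for asynchronous cellular automata~\cite{Nak}. Turning a profile into an equilibrium that is at least as good is called Nashification~\cite{FGLMR}. Our algorithm for this task builds on Algorithm~1 of~\cite{RST}.

\section{Representing Networks by Jobs}\label{sec:net}

A \emph{token network} is an acyclic directed graph with a source $s$, a sink $t$, and a nonnegative integer cost $c_e$ on each arc $e$. A \emph{route} is an $s$--$t$ path. Each vertex is either \emph{plain} or has a \emph{type} in $\{1,\ldots,q\}$, and $s$ and $t$ are plain. For each type there are one or more \emph{tokens}. Informally, a route can be used when all its typed vertices hold tokens. We now turn a token network into a game in $\G_{single}\cap\G_{prop}$.

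Let $K$ be an integer larger than the cost of every arc and every route. Each token of type $\tau$ is a job of length $(q+\tau)K$. Let $E$ be $K$ plus the total length of all tokens. List the vertices and arcs together as $z_0=s,z_1,\ldots,z_{N-1}=t$, with every arc after its tail and before its head. Define the \emph{anchors} and the horizon by
\[
a(z_k)=10E\,(Nk^2+k),\qquad T=a(t).
\]
For $k>l$ we have $a(z_k)-a(z_l)=10E(k-l)(N(k+l)+1)$. Dividing by $10E$ and reducing modulo $N$ recovers $k-l$, and then $k+l$. Hence \emph{a pair of distinct anchors is determined by its distance}.

Let $\ell(v)=(q+\tau)K$ if $v$ has type $\tau$, and $\ell(v)=0$ if $v$ is plain. The \emph{slot} of $v$ is $[a(v),a(v)+\ell(v))$. For every arc $e=(u,v)$ we add two jobs, called \emph{links}. Their lengths are those of the intervals
\[
[\,a(u)+\ell(u),\,a(e)\,)\qquad\mbox{and}\qquad[\,a(e)+c_e,\,a(v)\,),
\]
which we call their \emph{homes}. The anchors of the first link are $a(u),a(e)$, and those of the second are $a(e),a(v)$. All weights equal lengths, so the machine minimizes the \emph{idle time} $T-p(A)$ of a packing $A$. A packing is \emph{dense} if its idle time is less than $K$.

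In a given profile, a token is \emph{on} $v$ if it has the type of $v$ and its interval is the slot of $v$. A route is \emph{open} if there is a token on each of its typed vertices. Suppose that all links are at home. Then the links of an open route $P$, together with one token on each of its typed vertices, form a packing with idle time $\cost(P)$. We call it a \emph{packing along $P$}. The next lemma shows that there are no other dense packings.

\begin{lemma}\label{lem:dense}
Let $A$ be a dense packing of a profile in which at most one link is away from home.
\begin{enumerate}
\item[(a)] The links in $A$ are the links of a route $P$, and the endpoints of each of them lie within $2E$ of its respective anchors.
\item[(b)] If all links are at home, then $A$ is a packing along $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
By a \emph{space} we mean the possibly empty stretch before the first link of $A$, between two consecutive links, or after the last one. Spaces contain only tokens and idle time, so each has length less than $E$. Note that $A$ contains a link, since $T>E$.

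(a) The endpoints of a link at home lie within $E$ of its anchors. Consider a link of $A$ that is away from home. Each of the two spaces next to it ends at $0$, at $T$, or at a link that is at home. So its endpoints lie within $2E$ of some anchors $a'$ and $a''$. Its length is within $4E$ of $a''-a'$, and within $E$ of the distance between its own anchors. These two numbers are multiples of $10E$, so they are equal. Hence $a'$ and $a''$ are its own anchors.

It follows that the right anchor of a link of $A$ is within $5E$ of the left anchor of the next link, so the two coincide. Likewise, the first link has left anchor $a(s)=0$ and the last has right anchor $a(t)=T$. Thus the links form a route.

(b) The spaces are now the slots of the vertices of $P$ and the intervals $[a(e),a(e)+c_e)$ for the arcs of $P$. The latter are too short for a token. A slot has length at most $2qK$, so it cannot contain two tokens of $A$. The slot of a typed vertex has idle time at least $K$ if it contains no token or a token shorter than itself. So it contains a token of its own type.
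\end{proof}

The links are players too, and they may move anywhere. We show that they have no reason to do so. Call a profile \emph{regular} if all links are at home and every token is on a vertex.

\begin{lemma}\label{lem:moves}
Suppose that there is one token of each type. Let $\sigma$ be a regular profile with a unique cheapest open route $P$. Then the machine covers the packing along $P$, and the following hold.
\begin{enumerate}
\item[(a)] Every beneficial deviation moves an uncovered token onto a vertex $v$, after which some open route through $v$ costs at most $\cost(P)$.
\item[(b)] If moving an uncovered token opens a route cheaper than $P$, then the move is beneficial.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dense}(b), the packing along $P$ is the unique optimal packing of $\sigma$.

(a) Suppose that an uncovered job $j$ moves, and that the machine then covers a set $A\ni j$. The packing along $P$ is still available, so $A$ has idle time at most $\cost(P)$ and is dense. If $j$ is a token, the statement follows from Lemma~\ref{lem:dense}(b).

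Suppose that $j$ is a link. By Lemma~\ref{lem:dense}(a), the links of $A$ form a route $Q$, and every space lies within $2E$ of the anchor of a vertex or an arc of $Q$. A token of $A$ lies in a space and starts at the anchor of the vertex it is on. That vertex is therefore on $Q$. Consequently, $A$ remains a packing when $j$ returns home. So $A$ is an optimal packing of $\sigma$ that contains $j$, a contradiction.

(b) After the move, the covered set weighs more than $\val(\sigma)$. It is therefore not a packing of $\sigma$, and it must contain the token that moved.
\end{proof}

\section{Convergence of Best-Response Dynamics}\label{sec:brd}

We first show that BRD can be forced to simulate a cellular automaton for exponentially many rounds. We then derive the two lower bounds.

\subsection{Simulating an Automaton}

An \emph{automaton} has cells $1,\ldots,m$, where $m\ge3$, a finite state set $\Sigma$, a boundary state $\beta\in\Sigma$, a rule $f:\Sigma^3\to\Sigma$, and initial states $x_i(0)$. In every round $r\ge1$ the cells are updated from left to right:
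\[
x_i(r)=f\bigl(x_{i-1}(r),\,x_i(r-1),\,x_{i+1}(r-1)\bigr).
\]
Here $x_0(r)=x_{m+1}(r)=\beta$ for all $r\ge0$.

We require the automaton to count its rounds. That is, every state $x$ contains two bits, $\bit(x)$ and $\ones(x)$, such that for $1\le i\le m$ and $r\ge0$,
\begin{equation}\label{eq:clock}
\bit(x_i(r))=\lfloor r/2^{i-1}\rfloor \bmod 2,\qquad
\ones(x_i(r))=1\iff 2^{i-1}\mid r+1.
\end{equation}
Such a counter can be added to any automaton. Set $\bit(\beta)=\ones(\beta)=1$, initialize the cells by~\eqref{eq:clock}, and let
\[
\bit(f(x,y,z))=\bit(y)\oplus\ones(y),\qquad \ones(f(x,y,z))=\bit(x)\cdot\ones(x).
\]
Then~\eqref{eq:clock} follows by induction. The counter will allow the cost of a route to measure the time that has elapsed.

The network has one layer for each cell. The vertices of layer $i$ are the tuples $(\rho;x,y,z)\in\mathbb Z_4\times\Sigma^3$, subject to $x=\beta$ if $i=1$ and $z=\beta$ if $i=m$. Such a vertex has type $(i,\rho\bmod2)$, and there is one token of each of the $2m$ types. The update of cell $i$ in round $r\ge1$ is represented by the vertex
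\[
v_i(r)=\bigl(r\bmod4;\ x_{i-1}(r),\,x_i(r-1),\,x_{i+1}(r-1)\bigr).
\]

Arcs of cost $0$ lead from $s$ to all of layer $1$ and from all of layer $m$ to $t$. An arc leads from $(\rho;x,y,z)$ in layer $i$ to $(\rho';x',y',z')$ in layer $i+1$ in two cases, distinguished by the \emph{drop} $\delta$ of the arc:
\[
\begin{array}{llll}
\delta=0:\quad & \rho'=\rho, & x'=f(x,y,z),\quad & y'=z;\\[2pt]
\delta=1: & \rho'=\rho-1,\quad & x'=y, & f(x',y',z')=z.
\end{array}
\]
In particular, for $r\ge1$ and $\delta\in\{0,1\}$ there is an arc of drop $\delta$ from $v_i(r+\delta)$ to $v_{i+1}(r)$. The \emph{gain} of an arc from layer $i$ to layer $i+1$ is
\[
m\Bigl(2^{i-1}\bit(x')+\delta\bigl(2^{i-1}\ones(x')-1\bigr)\Bigr)+i\delta,
\]
and its cost is $m2^m$ minus its gain. So cheaper routes are those of larger total gain. Gains lie between $-m$ and $m2^{m-1}$, and we may take $K=m^22^{m+1}$.

A \emph{staircase} is a vector $g\in\mathbb Z_{\ge0}^m$ with $g_i-g_{i+1}\in\{0,1\}$ for all $i<m$. Write $|g|=\sum_ig_i$ and $R=2^{m-1}$.

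\begin{claim}\label{cl:gain}
Let $g$ be a staircase and $Q$ a route. Suppose that for every $i<m$, the arc of $Q$ leaving layer $i$ has drop $\delta_i=g_i-g_{i+1}$, and the $x$-entry of its head is $x_i(g_{i+1})$. Then the gain of $Q$ is $|g|-mR\lfloor g_m/R\rfloor$.
\end{claim}
\begin{proof}
Let $\eta_i=g_i\bmod2^{i-1}$. Fix $i<m$, and put $r=g_{i+1}$ and $x'=x_i(r)$. By~\eqref{eq:clock},
\begin{align*}
\eta_{i+1}&=(r\bmod2^{i-1})+2^{i-1}\bit(x'),\\
\eta_i&=(r\bmod2^{i-1})+\delta_i\bigl(1-2^{i-1}\ones(x')\bigr).
\end{align*}
So the arc has gain $m(\eta_{i+1}-\eta_i)+i\delta_i$. We have $\eta_1=0$ and $\sum_{i<m}i\delta_i=|g|-mg_m$. The total gain is therefore $m(g_m\bmod R)+|g|-mg_m$.
\end{proof}

Call a staircase $h$ \emph{admissible} if $2\le h_m<R$. For such $h$, let $\sigma(h)$ be the regular profile in which the two tokens of layer $i$ are on $v_i(h_i)$ and $v_i(h_i-1)$. Let $P(h)$ be the route through $v_1(h_1),\ldots,v_m(h_m)$, and let $\mathbf e_i$ be the $i$-th unit vector.

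\begin{lemma}\label{lem:step}
Let $h$ be admissible. Then $P(h)$ has gain $|h|$ and is the unique cheapest open route in $\sigma(h)$. The profiles that arise from $\sigma(h)$ by one beneficial deviation are exactly the profiles $\sigma(h+\mathbf e_i)$ for which $h+\mathbf e_i$ is an admissible staircase.
\end{lemma}
\begin{proof}
An open route passes through vertices $v_k(g_k)$ with $g_k\in\{h_k-1,h_k\}$. The difference $g_k-g_{k+1}$ lies in $\{-1,0,1,2\}$ and is congruent modulo $4$ to the drop of the corresponding arc. So it equals that drop. By Claim~\ref{cl:gain} the route has gain $|g|$, which proves the first statement.

If $h+\mathbf e_i$ is admissible, then moving the uncovered token of layer $i$ onto $v_i(h_i+1)$ opens $P(h+\mathbf e_i)$. This is beneficial by Lemma~\ref{lem:moves}(b).

Conversely, consider a beneficial deviation. By Lemma~\ref{lem:moves}(a), it moves the token from some $v_i(h_i-1)$ onto a vertex $v$ of the same type, after which an open route $Q$ through $v$ has gain at least $|h|$. Let $\delta_1,\ldots,\delta_{m-1}$ be the drops of $Q$. In each layer $k\ne i$, the route passes through $v_k(g_k)$ for some $g_k\in\{h_k-1,h_k\}$.

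We first choose $g_i$ so that $g_k-g_{k+1}=\delta_k$ for all $k$. For arcs not incident to $v$, this equality holds as above. If $i\in\{1,m\}$, the one remaining equality defines $g_i$. Otherwise, $g_{i-1}-g_{i+1}\in\{-1,\ldots,3\}$ is congruent modulo $4$ to $\delta_{i-1}+\delta_i\in\{0,1,2\}$. These two numbers are then equal, so both remaining equalities define the same $g_i$. The resulting vector $g$ is a staircase. Moreover, $g_i$ is congruent modulo $4$ to the $\rho$-entry of $v$, so it has the parity of $h_i-1$.

If $i>1$, the arc from $v_{i-1}(g_{i-1})$ to $v$ forces the $x$-entry of $v$ to be $x_{i-1}(g_{i-1}-\delta_{i-1})=x_{i-1}(g_i)$. Thus Claim~\ref{cl:gain} applies to $Q$ and gives
\begin{equation}\label{eq:dev}
|g|-mR\lfloor g_m/R\rfloor\ \ge\ |h|.
\end{equation}
Since $g_k\le h_k$ for $k\neq i$, we get $g_i\ge h_i$, and by parity $g_i\ge h_i+1$. On the other hand,
\begin{align*}
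g_i&\le g_{i-1}\le h_{i-1}\le h_i+1 &&\mbox{if } i>1,\\
g_i&\le g_{i+1}+1\le h_{i+1}+1\le h_i+1 &&\mbox{if } i<m.
\end{align*}
All these inequalities are therefore equalities, and $h+\mathbf e_i$ is a staircase. It is admissible, since otherwise $i=m$ and $g_m=R$, contrary to~\eqref{eq:dev}.

It remains to identify $v=(\rho;x,y,z)$. If $i>1$, the arc entering $v$ has drop $0$ and comes from $v_{i-1}(h_i+1)$. This gives $x=x_{i-1}(h_i+1)$ and $y=x_i(h_i)$. If $i<m$, the arc leaving $v$ has drop $1$ and goes to $v_{i+1}(h_i)$. This gives $y=x_i(h_i)$ and $z=x_{i+1}(h_i)$. For $i\in\{1,m\}$ the remaining entry is $\beta$ by definition. Hence $v=v_i(h_i+1)$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:exp}
For every $m\ge3$ there is a game in $\G_{single}\cap\G_{prop}$ with $n=\Theta(m)$ jobs, integer lengths and $T=O(m^72^m)$, and a profile of value at least $(1-n^{-3})\OPT$, from which every run of BRD has exactly
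\[
m(2^{m-1}-3)+\binom m2
\]
steps. All these runs end in the same NE.
\end{theorem}
\begin{proof}
Take any automaton with a counter, and start from $\sigma(2,\ldots,2)$. By Lemma~\ref{lem:step}, a run raises one coordinate of an admissible staircase $h$ at a time, for as long as this is possible. If $h_i=h_{i+1}$ for some $i$, then the least such coordinate $i$ can be raised. Otherwise only $h_m$ can be raised, and this is possible unless $h_m=R-1$. So every run ends in $\sigma(h^*)$, where
\[
h^*_i=R-1+m-i.
\]
It has $|h^*|-2m$ steps, which is the stated number.

Now let the automaton consist of the counter alone, so that $|\Sigma|=4$. Then $N=\Theta(m)$ and $n=\Theta(m)$. Also $E=O(m^2K)$, and so $T=O(EN^3)=O(m^72^m)$. Finally, $N\ge10$ and $n\le2N$ give $T\ge10KN(N-1)^2\ge Kn^3$. The initial value exceeds $T-K\ge(1-n^{-3})T$.
\end{proof}

In terms of the horizon, these runs have $\Omega(T/\log^6T)$ steps, and each step raises the value by one. This is also nearly optimal, since with integer lengths in $\G_{prop}$ at most $T$ steps of a run can raise the value.

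\begin{theorem}\label{thm:pspace}
Given a game in $\G_{single}$, a profile $\sigma$ and a job $j$, it is PSPACE-complete to decide whether some run of BRD from $\sigma$ ends with $j$ covered. Hardness holds even for games in $\G_{prop}$ in which all runs from $\sigma$ end in the same NE.
\end{theorem}
\begin{proof}
For membership, we handle real start times by the region construction of~\cite{AD}. The \emph{class} of a profile records the integer parts of $s_1,\ldots,s_n$, and the weak order of $0$ and their fractional parts. Since lengths are integers, the class determines which jobs overlap, and hence the covered set. If two profiles have the same class, every move in one can be matched in the other so that the classes agree again. A class has a description of polynomial size. So a run can be guessed class by class, and its last profile tested for stability, in polynomial space. Membership follows from $\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Sav}.

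For hardness, fix a deterministic one-tape Turing machine for a PSPACE-complete language. By padding, we may assume that on inputs of length $k\ge1$ it uses only cells $1,\ldots,Ck$ and halts within $2^{Ck}$ steps, for an integer constant $C$. We may also assume that it halts on cell $1$ of an erased tape, in an accepting or a rejecting state, and that it keeps this configuration afterwards.

Let $\omega_i(r)$ be the symbol in cell $i$ after $r$ steps, together with the control state if the head is there. Then $\omega_i(r)$ is a fixed function of $\omega_{i-1}(r-1)$, $\omega_i(r-1)$ and $\omega_{i+1}(r-1)$. Put $m=Ck+3$, and let $x_i(r)$ consist of $\omega_i(r)$, $\omega_i(r-1)$ and the two counter bits. Here $\omega_i(-1)$ and the symbols in $\beta$ are blank. The three arguments needed for $\omega_i(r)$ are contained in $x_{i-1}(r)$, $x_i(r-1)$ and $x_{i+1}(r-1)$. So this is an automaton with a fixed state set. Its game and the profile $\sigma(2,\ldots,2)$ can be computed in polynomial time.

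As shown above, every run ends in $\sigma(h^*)$, where the first arc of the covered route leads to $v_1(R+m-2)$. The symbols recorded in this vertex belong to times at least $R-1>2^{Ck}$. It is therefore one of two distinct vertices $v_{\rm acc}$ and $v_{\rm rej}$, according to the answer of the Turing machine. Both can be written down in polynomial time using~\eqref{eq:clock}. Let $j$ be a link of the arc $(s,v_{\rm acc})$. Then $j$ is covered in the final NE exactly if the input is accepted.
\end{proof}

\section{Computing an Efficient Equilibrium}

The equilibrium that the players reach is hard to find. We show that an equilibrium at least as good as their initial profile is easy to find, for arbitrary weights.

\begin{theorem}\label{thm:nash}
Given a game in $\G_{single}$ and a set $S$ of jobs with $p(S)\le T$, an NE of value at least $w(S)$ can be computed in polynomial time. Consequently, an NE of value at least $(1-\epsilon)\OPT$ can be computed in time polynomial in the input size and $1/\epsilon$.
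\end{theorem}
\begin{proof}
The second statement follows from the first, since Knapsack has a fully polynomial-time approximation scheme~\cite{IK}. For the first, we may assume that $S\neq\emptyset$. We work with the weights $\hat w$ throughout. This suffices because $\hat w(S')\ge\hat w(S)$ implies $w(S')\ge w(S)$.

Keep $S$ sorted by increasing weight. Apply the following exchanges as long as one of them increases $\hat w(S)$ and preserves $p(S)\le T$.
\begin{enumerate}
\item[(E1)] Replace a nonempty set $B$ of consecutive jobs of $S$ by one job outside $S$.
\item[(E2)] Replace a suffix $B$ of $S$, with $|B|\ge\min\{2,|S|\}$, by two jobs outside $S\setminus B$.
\end{enumerate}
There are polynomially many candidates for each exchange. Let $\psi$ be the weight of the two heaviest jobs of $S$, or of its only job. It takes at most $n^2$ values. Exchange (E2) increases $\psi$, and (E1) does not decrease it. So (E2) is applied at most $n^2$ times. Next, view the jobs of $S$ as pebbles on the list of all jobs sorted by weight. Exchange (E1) advances one pebble and possibly deletes others, so it is applied at most $n^2$ times in a row. The process thus stops after $O(n^4)$ exchanges.

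If the final set has one job, start all jobs at time $0$. By (E1) and (E2), this job outweighs every other job and every pair of total length at most $T$. After one deviation a packing has at most two jobs, so the profile is an NE.

Otherwise, place $S$ in $[0,p(S))$ in order of increasing weight, and let $\theta$ be the point where its last two jobs meet. We complete the profile as in~\cite[Algorithm~1]{RST}. Consider the other jobs in order of decreasing weight, and append each one to the schedule if it still fits. Let $C$ consist of $S$ and the appended jobs. Start every job $j\notin C$ at time $\theta(T-p_j)/T$, so that $\theta$ is an interior point of its interval.

We claim that $C$ is the heaviest packing, even after one job outside $C$ has moved. This shows that the profile is an NE. For a set $D$ of jobs outside $C$, let $O(D)$ be the set of jobs in $C$ that overlap a job of $D$. A packing $A$ with $A\setminus C=D$ weighs at most $\hat w(C)+\hat w(D)-\hat w(O(D))$. The unmoved jobs outside $C$ overlap one another, so $|D|\le2$. It suffices to prove that $\hat w(D)<\hat w(O(D))$ if $D\ne\emptyset$.

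Let $D=\{j\}$ and $B=O(D)\cap S$. If $B\neq\emptyset$, then $B$ consists of consecutive jobs and $(S\setminus B)\cup\{j\}$ is a packing. Since (E1) does not apply, $\hat w_j<\hat w(B)$. If $B=\emptyset$, then $s_j\ge p(S)$. When $j$ was considered, heavier appended jobs filled an interval $[p(S),F)$ with $F+p_j>T$. So $s_j<F$, and $j$ overlaps one of these jobs.

Let $D=\{i,j\}$, where $i$ has not moved. If $O(\{i\})$ and $O(\{j\})$ are disjoint, add the two inequalities just proved. Otherwise $O(D)$ consists of consecutive jobs of the schedule and includes the last two jobs of $S$. Then $B=O(D)\cap S$ is a suffix of $S$ with $|B|\ge2$, and $(S\setminus B)\cup D$ is a packing. Since (E2) does not apply, $\hat w(D)<\hat w(B)$.
\end{proof}

\section{Equilibrium Inefficiency with Proportional Weights}

We show that Example~\ref{ex:poa} is the worst case. The bound of $3$ in~\cite{RST} compares a deviating job with the covered jobs. To improve it, we also use that the machine may combine a deviating job with another uncovered job.

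\begin{theorem}\label{thm:poa}
$\mathrm{PoA}(\G_{single}\cap\G_{prop})=5/2$.
\end{theorem}
\begin{proof}
Example~\ref{ex:poa} gives the lower bound as $\epsilon\to0$. For the upper bound, consider an NE with covered set $C$ and value $V=p(C)$. We use the following fact.
\begin{quote}
$(*)$ After one uncovered job has moved, every packing has total length at most $V$.
\end{quote}
Indeed, otherwise the new covered set would weigh more than $V$, and so it would contain the job that moved.

Suppose that some set $S$ satisfies $5V/2<p(S)\le T$, and let $U=S\setminus C$. Every job has length at most $V$ and $p(U)>3V/2$, so $|U|\ge2$. Let $\ell$ be the least length of a job in $U$.

By $(*)$, for every $x\in[0,T-\ell]$ the covered jobs that overlap $[x,x+\ell)$ have total length at least $\ell$. The sum of $\min\{p_i,\ell\}$ over these jobs is then at least $\ell$ as well. Job $i$ overlaps this interval for a set of values $x$ of measure at most $p_i+\ell$. Integrating over $x$ gives
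\[
\ell(T-\ell)\le\sum_{i\in C}\min\{p_i,\ell\}\,(p_i+\ell)\le\sum_{i\in C}2\ell p_i=2\ell V.
\]
Hence $\ell\ge T-2V>V/2$.

{\bf Case 1: $|U|\ge3$.} Take distinct $i,j,k\in U$ with $p_j\le p_k$. Then $T-p_i\ge2p_j$, so $j$ fits on one side of the current interval of $i$. Since $p_i+p_j\ge2\ell>V$, this contradicts $(*)$.

{\bf Case 2: $U=\{i,j\}$.} Let $C'=S\cap C$. Let $X$ and $Y$ be the sets of jobs in $C'$ that overlap $[0,p_i)$ and $[T-p_j,T)$, respectively. A job in both sets would be longer than $T-p_i-p_j\ge p(C')$, so $X\cap Y=\emptyset$. By $(*)$,
\[
p_i+p(C'\setminus X)\le V\qquad\mbox{and}\qquad p_j+p(C'\setminus Y)\le V.
\]
Adding these gives $p(S)=p_i+p_j+p(C')\le2V$, a contradiction.
\end{proof}

\section{Extension: Release Times and Due Dates}\label{sec:pls}

We now require each job $j$ to be placed inside a window $[r_j,d_j)\subseteq[0,T)$ of length at least $p_j$. With one job per player, BRD still converges by the same argument, so an NE exists. We show that finding one becomes hard.

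\begin{theorem}\label{thm:pls}
For games with one job per player, release times and due dates, computing an NE is PLS-complete. Hardness holds even if weights equal lengths and every window is either $[0,T)$ or exactly as long as its job.
\end{theorem}
\begin{proof}
For membership, take the profiles with integer start times as solutions, and the $\hat w$-weight of the covered set as the objective. A neighbor arises by moving an uncovered job, within its window, to start at its release time or at the finish time of another job. Suppose that $j$ has a beneficial deviation, after which $A$ is covered. Shift $j$ to the left until it reaches $r_j$ or its predecessor in $A$. Then $A$ is still a packing, and we obtain a better neighbor. So every local optimum is an NE.

For hardness we reduce from local Max-Cut. The input is a graph $H$ on nodes $1,\ldots,\nu$ with positive integer edge weights. The task is to find an assignment $\xi\in\{0,1\}^\nu$ whose cut weight $\cut(\xi)$ cannot be increased by flipping one node. This is PLS-complete for graphs of maximum degree five~\cite[Theorem~2]{ET11}. We may assume that no node is isolated.

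We build a token network whose routes store an assignment and a stage of a procedure that improves it. The procedure has four phases. It \emph{scans} ($\pS$) for an improving flip, \emph{announces} ($\pA$) the flip to all layers, \emph{releases} ($\pR$) the tokens that hold the old value, and \emph{writes} ($\pW$) the new value.

\medskip\noindent{\bf Views and labels.}
A \emph{view} of a node $u$ is an assignment $y$ to $u$ and its neighbors. Let $\cut_u(y)$ be the weight of the cut edges at $u$. For an assignment $\xi$, let $\xi_u$ be the view of $u$ that it induces, so that $\sum_u\cut_u(\xi_u)=2\cut(\xi)$.

Let $\Lambda$ be the set of \emph{labels} $\lambda=(v,\alpha)$, where $\alpha$ is a view of $v$ in which flipping $v$ increases the cut. A view or an assignment $y$ \emph{agrees} with $\lambda$ if it coincides with $\alpha$ on their common domain. We write $y^\lambda$ for $y$ with the value of $v$ flipped, where $y^\lambda=y$ if $v$ is outside its domain. The label $\lambda$ \emph{releases} the node $v$. We add an initial label $\lambda_0$, which releases all nodes. Exactly the all-zero views and assignment agree with $\lambda_0$, and $y^{\lambda_0}=y$.

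For a view $y$ of $u$ that agrees with $\lambda$, let $\Delta_u(\lambda)=\cut_u(y^\lambda)-\cut_u(y)$. This number does not depend on $y$, because $\lambda$ prescribes both ends of every edge affected by the flip.

\medskip\noindent{\bf Vertices and types.}
The layers $1,\ldots,L$ of the network are grouped into consecutive \emph{blocks} $1,\ldots,\nu$. For every ordered pair $(v,u)$ of adjacent nodes there are four layers, two in block $v$ and two in block $u$. They form the \emph{wire} $(v,u)$, whose purpose is to make the two blocks agree on the value of $v$.

A layer in block $u$ has the following vertices, where $y$ ranges over the views of $u$:
\begin{itemize}
\item $(\pS,\lambda,y)$ for $\lambda\in\Lambda\cup\{\bot\}$;
\item $(\pA,\lambda,y)$ for $\lambda\in\Lambda$ and $y$ agreeing with $\lambda$;
\item $(\pR,\lambda,y)$ and $(\pW,\lambda,y)$ for $\lambda\in\Lambda\cup\{\lambda_0\}$ and $y$ agreeing with $\lambda$.
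\end{itemize}
Each of these vertices \emph{stores} $y$. A $\pW$-vertex \emph{shows} $y^\lambda$, and every other vertex shows $y$.

Consider a vertex in a layer of the wire $(v,u)$. It is plain if its phase is $\pR$ and its label releases $v$. Otherwise let $b$ be the value of $v$ in the view that it shows. Its type is $(v,u,b)$ if it lies in block $v$, and $(v,u,1-b)$ if it lies in block $u$. There are three tokens of each type.

\medskip\noindent{\bf Arcs.}
Let $\nxt(\lambda,u,y)=(u,y)$ if $\lambda=\bot$ and $(u,y)\in\Lambda$, and let $\nxt(\lambda,u,y)=\lambda$ otherwise. Consider a vertex $(X,\lambda,y)$ in block $u$, and a vertex $(X',\lambda',y')$ of the next layer, in block $u'$. They are joined by an arc in the following two cases.
\begin{enumerate}
\item[(i)] $XX'\in\{\pA\pA,\pR\pR,\pW\pW,\pR\pA,\pR\pW\}$, the labels are equal, and the stored views are equal if $u'=u$.
\item[(ii)] $X=\pS$, the shown views are equal if $u'=u$, and one of the following holds:
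\begin{itemize}
\item $X'=\pW$;
\item $X'=\pS$ and $\lambda'=\nxt(\lambda,u',y')$;
\item $X'=\pA$ and, writing $\lambda'=(v,\alpha)$, we have $\lambda=\lambda'$ if $v\le u$ and $\lambda=\bot$ if $v>u$.
\end{itemize}
\end{enumerate}
The source has an arc to every vertex of layer $1$, except to the vertices $(\pS,\lambda,y)$ with $\lambda\neq\nxt(\bot,1,y)$. Every vertex of layer $L$ has an arc to $t$.

\medskip\noindent{\bf Costs.}
The gain of an arc is the sum of those of the following terms that apply.
\begin{itemize}
\item If its head has phase $\pW$, $\pS$, $\pA$ or $\pR$, it gains $1$, $2$, $3$ or $4$, respectively.
\item If its head lies in the first layer of block $u$ and shows $y$, it gains $2L\,\cut_u(y)$.
\item If its tail is an $\pR$-vertex with label $\lambda$, lying in layer $h$ and block $u$, and its head is a $\pW$-vertex or $t$, it gains $-4h+2L\sum_{u'\le u}\Delta_{u'}(\lambda)$.
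\end{itemize}
The cost of an arc is the largest gain of any arc minus its own gain. All routes have $L+1$ arcs, so cheaper routes are again those of larger gain.

Each node has at most $64$ views, so the network has polynomial size. Take its game from Section~\ref{sec:net}. The window of a link is its home, and the window of a token is $[0,T)$.

\medskip\noindent{\bf Routes.}
The phases along a route have exactly one of the four forms in the table below. In forms 1 and 4, all layers carry the same label $\lambda$. We say that an assignment $\xi$ \emph{describes} a route of form 1 or 4 if, for every $u$, all its vertices in block $u$ store $\xi_u$. In this case $\xi$ agrees with $\lambda$. For forms 2 and 3 we require instead that these vertices show $\xi_u$. Summing the gains of a route described by $\xi$ gives the last column.
\[
\begin{array}{c|c|c|l}
\mbox{form}&\mbox{phases}&\mbox{range}&\mbox{gain}\\\hline
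1&\pR^h\pW^{L-h}&1\le h\le L&4L\,\cut(\xi^\lambda)+L-h\\
2&\pS^h\pW^{L-h}&0\le h<L&4L\,\cut(\xi)+L+h\\
3&\pS^h\pA^{L-h}&1\le h\le L&4L\,\cut(\xi)+3L-h\\
4&\pR^h\pA^{L-h}&0\le h<L&4L\,\cut(\xi)+3L+h
\end{array}
\]
In form 1, the third kind of gain replaces $\cut_u(\xi_u)$ by $\cut_u(\xi_u^\lambda)$ for exactly those blocks whose first layer has phase $\pR$.

Now fix any NE. The route of form $\pR^L$ with label $\lambda_0$ has only plain vertices, so it is open. The covered set is therefore dense. By Lemma~\ref{lem:dense}(b), it is a packing along a route $P$.

\begin{claim}\label{cl:cons}
Some assignment $\xi$ describes $P$. Moreover, no route that differs from $P$ in exactly one vertex has larger gain.
\end{claim}
\begin{proof}
The arcs force one view per block, namely the stored view in forms 1 and 4, and the shown view in forms 2 and 3. We show that for every wire $(v,u)$, the views of blocks $v$ and $u$ give $v$ the same value. In forms 1 and 4, if the label releases $v$, then it prescribes this value. In all other cases, the four vertices of $P$ on the wire are typed, and each shows the value that the view of its block gives to $v$. If the two values differed, all four vertices would have the same type. This is impossible with three tokens. So the views combine to an assignment $\xi$.

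In every case, the typed vertices of $P$ on the wire $(v,u)$ all show the same value of $v$. Each type thus occurs at most twice on $P$, and so it has an uncovered token. Suppose that a cheaper route differs from $P$ in one vertex. That route is not open, so its new vertex is typed. Moving an uncovered token onto this vertex opens the route. The value increases, so the token becomes covered. This contradicts stability.
\end{proof}

We now try to advance the procedure by one layer. By Claim~\ref{cl:cons}, this must fail to increase the gain.

{\bf Form 1.} Change the phase in layer $h$ from $\pR$ to $\pW$. The result is a route of form 1 described by $\xi$ or, if $h=1$, a route of form 2 described by $\xi^\lambda$. The gain rises by $1$.

{\bf Form 2.} Let layer $h+1$ lie in block $u$. Let $\mu$ be the label in layer $h$, with $\mu=\bot$ if $h=0$. Replace the vertex in layer $h+1$ by $(\pS,\nxt(\mu,u,\xi_u),\xi_u)$. The result is a route described by $\xi$, and the gain rises by $1$.

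{\bf Form 4.} Change the phase in layer $h+1$ from $\pA$ to $\pR$. The result is a route described by $\xi$. If $h+1<L$, the gain rises by $1$. Otherwise it changes from $4L\,\cut(\xi)+4L-1$ to $4L\,\cut(\xi^\lambda)$. This is an increase, because $\lambda\in\Lambda$ and $\xi$ agrees with $\lambda$, so that $\cut(\xi^\lambda)\ge\cut(\xi)+1$.

{\bf Form 3.} Let $\mu_i$ be the label in layer $i\le h$. Let $v^*$ be the least node whose flip improves $\xi$, with $v^*=\infty$ if there is none. By the definition of $\nxt$, we have $\mu_i=\bot$ in the blocks before $v^*$, and $\mu_i=(v^*,\xi_{v^*})$ from block $v^*$ onwards.

Suppose that $h<L$, or that $h=L$ and $\mu_L\ne\bot$. Let $\lambda=(v,\alpha)$ be the label of the $\pA$-vertices in the first case, and let $\lambda=\mu_L$ in the second. Let layer $h$ lie in block $u$. If $v\le u$, then $\mu_h=\lambda$, so $v=v^*$ and $\alpha=\xi_v$. If $v>u$, then $\mu_h=\bot$, so all $\mu_i$ equal $\bot$. In that case block $v$ consists of $\pA$-vertices, and again $\alpha=\xi_v$.

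Either way, $\xi$ agrees with $\lambda$, and $\mu_i$ equals $\bot$ before block $v$ and $\lambda$ from block $v$ onwards. Hence $(\pA,\lambda,\xi_u)$ is a vertex of layer $h$, and substituting it gives a route described by $\xi$. The gain rises by $1$.

The only remaining possibility is that $P$ has phases $\pS^L$ and $\mu_L=\bot$. Then $v^*=\infty$, so $\xi$ is a locally maximum cut. It can be read from the covered set in polynomial time.
\end{proof}

\section{Conclusion and Directions for Future Work}

With one job per player, best-response dynamics converge, but the trivial bound of $2^n$ steps is correct up to the constant in the exponent, and the outcome is PSPACE-complete to predict. A central algorithm can find a nearly optimal equilibrium in polynomial time. It relies on the freedom to rearrange the jobs: once some jobs are fixed in place, finding any equilibrium is PLS-complete. For weights equal to lengths and unrestricted placement, the price of anarchy is $5/2$.

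Our slow runs start from a carefully chosen profile. Does some natural rule for BRD converge quickly when all jobs start at time $0$? The constructions also use many distinct lengths and exact relations among them. It would be interesting to determine the convergence time for a constant number of distinct lengths, and for randomly perturbed lengths.

\end{document}
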